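# Optimal error bounds at a fixed sampling period for control-affine systems with controllable linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known error bounds for input-affine bilinear Koopman surrogates learned from sampled data vanish only if the sampling period tends to zero. We show that, for a large class of plants, one fixed period already yields the vector field at the optimal rate. We consider $C^\sigma$ control-affine systems with $n$ states, $m$ inputs and $\sigma\ge 2+\max\{n,(n+m)/2\}$. The linearization must be controllable, and the region of interest must be steerable to the origin. The period must satisfy a Nyquist and a nonresonance condition for the linearization, both of which are void if its spectrum is real. The uniform error is then of order $d^{-\sigma/n}$ for $d$ designed exact transitions, $\delta^{\sigma/(\sigma+1)}$ for dense data with errors of size $\delta$, and $(\log d/d)^{\sigma/(2\sigma+2+n)}$ for $d$ random transitions with Gaussian noise on the successor states. No exponent depends on $m$. None can be improved by faster sampling, time-varying inputs, or adaptive experiments of bounded duration. The estimates yield continuous-time bilinear kernel surrogates with proportional error bounds and no sampling error floor.

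## I. INTRODUCTION

Koopman-based control transfers guarantees from a bilinear surrogate to an unknown plant through an error bound that is proportional to the state and the input [2]. Building on the analysis of kernel extended dynamic mode decomposition in [3], [4], Strässer et al. [1] obtained such a bound without assuming an invariant dictionary. Their bound contains terms of order $\Delta t^2\|K_{\mathcal X}^{-1}\|$, where $\Delta t$ is the sampling period and $K_{\mathcal X}$ is the kernel matrix. It therefore vanishes only if the period shrinks as data are added. It also requires exact measurements and several inputs applied at the same state. Related results contain a similar sampling term [5] or use derivative data [6]. Lifting the input as well gives convergence at a fixed period [7], but the model is no longer affine in the input, and its rate is governed by $n+m$.

The same difficulty arises in identification. The convergence analysis of the logarithm method in [8] lets the period tend to zero. The sampling theorem in [10], which extends the linear theory of [9], gives uniqueness when a suitable Koopman-invariant space with a bounded generator is available. For autonomous equations observed in noise, Schötz and Siebel [11], [12] found the exponent $\sigma/(2\sigma+2+n)$, attained with a time step that tends to zero. For autonomous equations, a fixed step cannot work in general (Section IV).

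This paper shows that a control input can replace fast sampling without any loss in rate. Under the smoothness, controllability and sampling conditions of Assumptions 1 and 2, we obtain the following bounds for $\dot x=f(x)+G(x)u$ from one-step data at a single period.

| Data | Quantity | Order |
|---|---|---|
| dense, errors at most $\delta$ | uniform error of $(f,G)$ | $\delta^{\sigma/(\sigma+1)}$ |
| dense, errors at most $\delta$ | proportional error of $f$ | $\delta^{(\sigma-1)/\sigma}$ |
| $d$ random, Gaussian noise | uniform error of $(f,G)$ | $(\log d/d)^{\sigma/(2\sigma+2+n)}$ |
| $d$ designed, exact | proportional error of $f+Gu$ | $d^{-\sigma/n}$ |

Each entry is matched by a lower bound for all adaptive experiments of bounded duration, whatever their input signals and measurement times.

The main tool is a stability estimate that loses exactly one derivative in the state and needs only smooth averages in the input. It combines two facts. A vector field is transported by its own flow, and an affine function of the input is determined by its averages. Alternating these facts over $n$ steps produces a smoothing operator, because the linearization is controllable.

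Several ingredients are classical. That commutation propagates a finite Taylor expansion goes back to work on centralizers of contractions [13]. Doubling and blow-up arguments come from elliptic theory, and our stochastic lower bound uses standard information inequalities [17], [18].

## II. PRELIMINARIES

Section II-A fixes the class of plants. Sections II-B and II-C collect the required facts from approximation theory and Koopman theory.

### A. Problem setting

A *plant* is a system
$$\dot x=v(x,u)=f(x)+G(x)u,\qquad f(0)=0,\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. We write $z=(x,u)$ and denote the flow for constant input by $\phi_t(x,u)$. The sampling period $T>0$ is fixed, and $F=\phi_T$ is the *sampled map*.

Let $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ be compact convex neighborhoods of the origin. Data are taken from the closure of $\mathcal O=\Omega\times\operatorname{int}\mathbb U$, where $\Omega\supset\mathbb X$ is open, bounded and convex.

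For $\sigma=k+\beta$ with $k\in\mathbb N_0$ and $0<\beta\le1$, the space $C^\sigma$ consists of the functions whose derivatives up to order $k$ are bounded and whose $k$-th derivatives are $\beta$-Hölder. We write $\|v\|_\sigma$ for the $C^\sigma(\mathbb R^n)$ norm of $(f,G)$. Unbounded plants are cut off outside the region visited by the experiments.

**Assumption 1.** The smoothness satisfies $\sigma\ge2+\max\{n,(n+m)/2\}$.

The model class $\mathcal M$ consists of the plants with $\|v\|_\sigma\le M$ for which all eigenvalues $\lambda$ of $Df(0)$ satisfy $|\operatorname{Im}\lambda|\,T<\pi$. A restriction of this kind is needed even for linear plants [9]. The sampled maps of plants in $\mathcal M$ are uniformly bounded in $C^\sigma$ on bounded sets.

**Assumption 2.** The plant $v^*\in\mathcal M$ satisfies $\|v^*\|_\sigma<M$. With $A=Df^*(0)$ and $B=G^*(0)$, the following hold.

1. The pair $(A,B)$ is controllable.
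2. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ satisfy $\sum_i\alpha_i\lambda_i-\lambda_j\notin\frac{2\pi\mathrm i}{T}(\mathbb Z\setminus\{0\})$ for all $j$ and all $\alpha\in\mathbb N_0^n$ with $|\alpha|\le n+1$.
3. The sampled system can steer each $x\in\mathbb X$ into every neighborhood of the origin, with inputs in $\mathbb U$ and sampled states in $\Omega$.

The second condition and the Nyquist condition in $\mathcal M$ both hold if $T\max_j|\operatorname{Im}\lambda_j|<2\pi/(n+2)$. In particular, they hold for every $T$ if $A$ has real spectrum. The third condition is necessary for sampled-data stabilization on $\mathbb X$ within the data region.

The unknown plant $v$ ranges over
$$\mathcal V=\{v\in\mathcal M:\ \|(f,G)-(f^*,G^*)\|_\infty\le\nu\}.$$
The upper bounds hold uniformly on $\mathcal V$ for sufficiently small $\nu$, and the lower bounds hold for every $\nu>0$. The estimators do not use $v^*$, so one may take $v^*$ to be the unknown plant itself. Unless stated otherwise, constants $c,C$ depend only on $v^*,M,\sigma,T$ and the sets.

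For an estimate $\hat v$, we define
$$e_\infty=\max_{\mathbb X\times\mathbb U}|\hat v-v|,\qquad e_x=\sup_{x\in\mathbb X\setminus\{0\}}\frac{|\hat f(x)-f(x)|}{|x|},\qquad e_u=\max_{\mathbb X}\|\hat G-G\|.$$
Then $|\hat v-v|\le e_x|x|+e_u|u|$ on $\mathbb X\times\mathbb U$, and $e_u\le Ce_\infty$.

### B. Scattered data and kernels

We use three standard facts. Let $D$ be a compact convex set with nonempty interior.

First, let $t>0$, and let $\{z_j\}\subset D$ have a sufficiently small fill distance $h$. By [14, Theorem 3.14], there are weights $\ell_j(z)$ that reproduce polynomials of degree less than $t$, satisfy $\sum_j|\ell_j|\le C$, and vanish for $|z-z_j|>Ch$. They can be chosen measurable in $z$. Taylor's formula gives
$$\Big\|g-\sum\nolimits_j\ell_j\,g(z_j)\Big\|_\infty\le Ch^t\|g\|_{C^t}.\tag{2}$$

Second, for $t>1$,
$$\|g\|_{C^1(D)}\le C\|g\|_\infty^{1-1/t}\|g\|_{C^t}^{1/t}.\tag{3}$$

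Third, the Wendland kernel $\mathsf k$ of smoothness degree $s\ge1$ has a Fourier transform comparable to $(1+|\xi|)^{-n-2s-1}$ [14, Theorem 10.35]. Its native space is $\mathcal N_s=H^{s+(n+1)/2}(\mathbb R^n)$, which embeds into $C^{s+1/2}$.

### C. Koopman operator

The Koopman generator $\psi\mapsto\nabla\psi\cdot v(\cdot,u)$ is affine in $u$, whereas the Koopman operator $\psi\mapsto\psi(F(\cdot,u))$ generally is not. The two operators commute. On the coordinate functions, this reads $\mathcal Rv=0$, where
$$(\mathcal Rw)(x,u)=w(F(x,u),u)-D_xF(x,u)\,w(x,u).\tag{4}$$
The operator $\mathcal R$ is linear and depends only on the sampled map.

## III. OPTIMAL ERROR BOUNDS AT A FIXED SAMPLING PERIOD

We define the estimators in Section III-A, state the upper and lower bounds in Section III-B, and construct the bilinear surrogate in Section III-C.

### A. Data-driven estimation

The data are pairs $(z_j,y_j)$, $j=1,\dots,d$, where $y_j$ is a measurement of $F(z_j)$.

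*a) Bounded errors.* Suppose that $|y_j-F(z_j)|\le\delta$ and that the points $z_j$ have fill distance $h$ in $\overline{\mathcal O}$. We let $\hat v$ be any plant in $\mathcal M$ whose sampled map satisfies $|y_j-\hat F(z_j)|\le\delta$ for all $j$. The data may come from trajectories. Since $F$ is Lipschitz, errors in $z_j$ can be absorbed into $\delta$.

*b) Random noise.* Suppose that the $z_j$ are i.i.d. on $\mathcal O$ with a density bounded away from zero, and that $y_j=F(z_j)+\xi_j$. The $\xi_j$ are independent of each other and of the $z_j$. Each component satisfies $\mathbb Ee^{t\xi_{ji}}\le e^{\varsigma^2t^2/2}$ for all $t\in\mathbb R$.

We measure the fit in a norm that resolves the scale $b$ in the state and only the unit scale in the input. Let $Q=(-2,2)^n$ and $p=\lfloor(n+m)/2\rfloor+1$, so that $(n+m)/2<p\le\sigma-1$. Define
$$[E]_b=\max_{y\in b\mathbb Z^n,\ y+bQ\subset\Omega}\ \big\|(\zeta,u)\mapsto E(y+b\zeta,u)\big\|_{H^{-p}(Q\times\operatorname{int}\mathbb U)},\tag{5}$$
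where $H^{-p}$ is the dual of $H_0^p$. Clearly, $[E]_b\le C\|E\|_\infty$.

Put $h=d^{-1/(2\sigma)}$ and $b=(\log d/d)^{1/(2\sigma+2+n)}$. Take the open balls of radius $h/2$ around a maximal $h$-separated subset of $\overline{\mathcal O}$, and let $L$ be the smallest number of data points in one of them. Form $L$ disjoint groups, each containing one point from every ball. Each group has fill distance at most $3h/2$. Let $\check F$ be the average over the groups of the functions $\sum_j\ell_jy_j$ from Section II-B with $t=\sigma$. Finally, choose $\hat v\in\mathcal M$ such that $[\hat F-\check F]_b$ is within $b^{\sigma+1}$ of its infimum over $\mathcal M$.

*c) Exact data.* Fix $\kappa,\varepsilon\in(0,1)$, and set $\tau=\varepsilon^{2n+5}$ and $\mu=\varepsilon\tau$. For $l=0,\dots,\lceil2\log_2(1/\varepsilon)\rceil$, put
$$r_l=2^{-l},\qquad h_l=\big(\varepsilon\,r_l^{\sigma-1/4}\big)^{1/\sigma}.$$
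Let $\mathcal X_l$ consist of the points $x\in h_l\mathbb Z^n$ with $|x|\le r_l/\kappa$ whose closed $\mu$-neighborhood lies in $\Omega$. Let $\mathcal U_l$ be a maximal $\kappa r_l$-separated subset of $\{u\in\mathbb U:|u|\le r_l/\kappa\}$.

For $(x,u)\in\mathcal X_l\times\mathcal U_l$, measure $F(x,u)$. With $n$ further transitions, form the forward difference approximation $\hat D(x,u)$ of $D_xF(x,u)$ with step $\mu$.

In addition, interpolate $F$ by a polynomial of total degree $n+1$ on $\{\mu\alpha:\alpha\in\mathbb N_0^{n+m},\ |\alpha|\le n+1\}$. Let $\hat P$ be its formal logarithm, which is obtained from one matrix logarithm and $n$ linear systems (Appendix B). We require of the plant $\hat v$ that
$$\begin{aligned}&|\hat v(F(x,u),u)-\hat D(x,u)\hat v(x,u)|_\infty\le\tau\quad\text{on every }\mathcal X_l\times\mathcal U_l,\\&|j^{n+1}\hat v-\hat P|_\infty\le\tau,\end{aligned}\tag{6}$$
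where $j^{n+1}$ extracts the Taylor coefficients at $z=0$ up to degree $n+1$. These constraints are linear in $(\hat f,\hat G)$.

### B. Upper and lower error bounds

The first theorem quantifies how well the sampled map determines the plant.

**Theorem 3.** *Let Assumptions 1 and 2 hold. There are $\nu,b_0,C>0$ such that all $v\in\mathcal V$ and $\tilde v\in\mathcal M$, with sampled maps $F$ and $\tilde F$, satisfy on $\mathbb X\times\mathbb U$*
$$|\tilde v-v|\le C\big(b^\sigma+b^{-1}[\tilde F-F]_b\big)\qquad\text{for all }0<b\le b_0,\tag{7}$$
$$|\tilde v-v|\le C\|\tilde F-F\|_{C^1(\mathcal O)}\,(|x|+|u|).\tag{8}$$

*Proof.* See Appendix A. ∎

The main result consists of the next two theorems.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\nu$ be sufficiently small. The estimators of Section III-A satisfy the following bounds, uniformly for $v\in\mathcal V$.*

*a) For bounded errors and sufficiently small $h$ and $\delta$,*
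$$e_\infty\le C(h^\sigma+\delta)^{\sigma/(\sigma+1)},\qquad e_x\le C(h^\sigma+\delta)^{(\sigma-1)/\sigma}.$$

*b) For random noise and sufficiently large $d$, with probability at least $1-1/d$,*
$$e_\infty\le C(\log d/d)^{\sigma/(2\sigma+2+n)},\qquad e_x\le Ce_\infty^{1-1/\sigma}.$$
*Here, $C$ also depends on $\varsigma$ and on the lower bound for the density.*

*c) For exact data, fix $M'>0$ and a sufficiently small $\kappa$. For sufficiently small $\varepsilon$, the design uses $d\le C\varepsilon^{-n/\sigma}$ transitions, and $v$ satisfies (6). Every plant with $\|\hat v\|_\sigma\le M'$ that satisfies (6) obeys*
$$e_x+e_u\le C\varepsilon\le C'd^{-\sigma/n}.$$
*Here, $C$ and $C'$ also depend on $M'$ and $\kappa$.*

*Proof.* See Appendix B. ∎

In part c), suppose that $\sigma-\frac12$ is an integer and that the entries of $(f,G)$ lie in $\mathcal N_{\sigma-1/2}$. Then the solution of (6) with least native norm is admissible, with $M'$ proportional to the native norm of $(f,G)$. By the representer theorem, it solves a finite convex quadratic program.

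For the lower bounds, we give the experimenter much more freedom. Fix a horizon $\bar T\ge T$. An *experiment* selects an initial state in $\mathbb R^n$, a measurable input signal with values in $\mathbb U$, and a time $t\le\bar T$, and measures the state at time $t$. A *scheme* performs $d$ experiments, each a function of the earlier outcomes, and returns an estimate. Several measurements along one trajectory count as several experiments, and they may be arbitrarily close in time.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and fix $\nu,\bar T,\varsigma>0$. There is $c>0$ such that every scheme has the following properties.*

*a) In the worst case over $v\in\mathcal V$ and over measurement errors of size at most $\delta\in[0,1]$,*
$$\sup e_u\ge c\big(d^{-\sigma/n}+\delta^{\sigma/(\sigma+1)}\big),\qquad\sup e_x\ge c\,\delta^{(\sigma-1)/\sigma}.$$

*b) For independent $N(0,\varsigma^2I)$ errors and sufficiently large $d$, there is $v\in\mathcal V$ for which $e_u\ge c(\log d/d)^{\sigma/(2\sigma+2+n)}$ with probability at least $1/2$.*

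*Proof.* See Appendix C. ∎

Since $e_u\le Ce_\infty$, Theorems 4 and 5 establish the table in the introduction, where "dense" means $h^\sigma\le\delta$. For comparison, a general $C^\sigma$ function of $n+m$ variables can be estimated from noisy random data only at the rate $(\log d/d)^{\sigma/(2\sigma+n+m)}$ [16]. For $m>2$, the continuous-time plant is therefore learned faster than an unstructured sampled map could be.

### C. Bilinear surrogate model

Choose $s\ge1$ with $\lceil s+(n+1)/2\rceil\le\sigma$, for example $s=1$. Choose centers $\mathcal Y\subset\mathbb X$ with $0\in\mathcal Y$, fill distance $h_{\mathcal Y}$ and kernel matrix $K_{\mathcal Y}$. They need not be data points. Set $\Phi=(\mathsf k(y,\cdot))_{y\in\mathcal Y}$ and $\Psi=\Phi-\Phi(0)$, as in [1]. For a vector field $g$, let
$$\mathsf L(g)=\big[D\Phi(y)g(y)\big]_{y\in\mathcal Y}\,K_{\mathcal Y}^{-1}.$$
With the columns $\hat g_i$ of $\hat G$, define $\mathsf A=\mathsf L(\hat f)$, $\mathsf B_i=\mathsf L(\hat g_i)$ and $\mathsf B_0=[\mathsf B_1\Phi(0)\ \cdots\ \mathsf B_m\Phi(0)]$.

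**Corollary 6.** *Let $\hat v$ be an estimate from Theorem 4, and let $h_{\mathcal Y}$ be sufficiently small. Along solutions of (1) in $\mathbb X\times\mathbb U$,*
$$\tfrac{\mathrm d}{\mathrm dt}\Psi(x)=\mathsf A\Psi(x)+\mathsf B_0u+\sum\nolimits_{i=1}^mu_i\mathsf B_i\Psi(x)+\mathsf r(x,u),$$
*where, with $C$ independent of $\mathcal Y$,*
$$|\mathsf r(x,u)|_\infty\le C\big(e_x+h_{\mathcal Y}^{s-1/2}\big)|x|+C\big(e_u+h_{\mathcal Y}^{s+1/2}\big)|u|.$$

*Proof.* The Fourier decay of $\mathsf k$ and $s\ge1$ imply that the entries of $D\Phi$ are bounded in $\mathcal N_s$. Multiplication by a $C^\sigma$ function is bounded on $\mathcal N_s$. Hence the entries of $D\Phi\,g$ are bounded in $\mathcal N_s$ for $g\in\{\hat f,\hat g_i\}$.

The function $\mathsf L(g)\Phi$ is the kernel interpolant of $D\Phi\,g$. Interpolation is an orthogonal projection, so its error is bounded in $\mathcal N_s\subset C^{s+1/2}$. The error vanishes on $\mathcal Y$. By (2) and (3), it is $O(h_{\mathcal Y}^{s+1/2})$, and its gradient is $O(h_{\mathcal Y}^{s-1/2})$. Since $0\in\mathcal Y$, the error is also $O(h_{\mathcal Y}^{s-1/2}|x|)$, and $\mathsf A\Phi(0)=0$. Adding the term $D\Phi\,(v-\hat v)$ proves the claim. ∎

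In the Euclidean norm, the bound gains the factor $\sqrt{|\mathcal Y|}$, which also appears in [1]. It contains neither $\|K_{\mathcal Y}^{-1}\|$ nor a term that requires $T\to0$. Whether a particular robust design is feasible for this surrogate is a separate question.

## IV. EXAMPLES

For the zone temperature model of [1], $\dot x=-u(\cos(x/5)+x^3/2)$, we have $A=0$ and $B=-1$. The input gain does not vanish on $\Omega=(-1.1,1.1)$. Thus Assumption 2 holds on $\mathbb X=[-1,1]$ for every period over which the solutions starting in $\overline\Omega$ exist.

For the inverted pendulum $\dot x_1=x_2$, $\dot x_2=a\sin x_1-a'x_2+u$ with $a>0$, the linearization is controllable and has real spectrum. The theorems apply at every period, on any set $\mathbb X$ that can be steered to the origin at that period.

The last example shows why the input is essential. Let $f(x)=(-x_1,x_2)$, and define
$$\psi(x)=\tfrac12e^{-1/(x_1x_2)}\sin\big(2\pi T^{-1}\log|x_2|\big)\quad\text{for }x_1x_2>0,$$
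with $\psi=0$ elsewhere. This function is smooth and flat on the axes. Along solutions of $\dot x=f(x)$, the product $x_1x_2$ is constant and $\log|x_2|$ grows at unit speed. Hence $\int_0^T\psi\,\mathrm dt=0$.

The field $\tilde f=f/(1+\psi)$ traverses the same orbit segment in time $\int_0^T(1+\psi)\,\mathrm dt=T$. So $f$ and $\tilde f$ have the same sampled map, and no estimator is consistent for both if $G=0$.

Now take $G=(1,1)^\top$ and $\tilde G=G+f-\tilde f$. The plant $(f,G)$ satisfies Assumption 2 for small $\mathbb X$, but both plants give identical data for $u\in\{0,1\}$. By Theorem 3, their sampled maps differ for other inputs. Thus the rank condition on the inputs in [1] does not by itself allow a vanishing error at a fixed period.

## V. CONCLUSION

Under Assumptions 1 and 2, one-step data at a fixed period determine a control-affine plant at the same uniform rate as the best experiments of bounded duration. This holds for designed exact data, dense data with bounded errors, and random data with Gaussian noise.

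Some questions remain open. The constants in Theorem 3 come from a compactness argument and are not explicit. The estimators for noisy data are nonconvex, while the convex estimator uses very small difference steps and is intended for exact data. We have not shown that the bound on $e_x$ in Theorem 4b) is optimal, nor determined the fewest samples that attain the rates in Theorem 4a).

## APPENDIX A: PROOF OF THEOREM 3

The proof has five parts. After collecting three identities, we propagate bounds outward from the origin and establish a rigidity property at the origin. The last two parts deduce (8) and (7).

Write $w=\tilde v-v$, $E=\tilde F-F$ and $N(r)=\max_{|x|,|u|\le r}|w|$. Let $\Lambda_0\ge1$ bound $\|D_xF^{-1}\|$ on $\mathbb R^n\times\mathbb U$ for all plants in $\mathcal M$. Define $\mathcal Az=(Ax+Bu,0)$ and write $e^{T\mathcal A}z=(A_dx+B_du,u)$. The Nyquist condition ensures that $(A_d,B_d)$ is controllable [15, Section 3.4]. By (3), plants in $\mathcal V$ are $C^1$-close to $v^*$ when $\nu$ is small.

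**Part I – Three identities.** Both plants commute with their own sampled maps. Therefore,
$$\mathcal Rw=\mathcal R\tilde v=D_xE\,\tilde v-\bar DE,\qquad\bar D=\int_0^1D_x\tilde v(F+tE,u)\,\mathrm dt,\tag{9}$$
and $\bar D$ is bounded in $C^{\sigma-1}(\mathcal O)$.

Next, for each $(x,u)\in\overline{\mathcal O}$, there is a polynomial $P$ of degree less than $\sigma$ such that
$$|\mathcal Rw(x',u)-P(x')|\le C|x'-x|^\sigma+C|x'-x|^{\sigma-1}|w(x,u)|\tag{10}$$
for $|x'-x|\le1$. To see this, replace $D_xF(\cdot,u)$ in (4) by its Taylor polynomial at $x$ of degree less than $\sigma-1$. The resulting function of $x'$ is bounded in $C^\sigma$, and we take its Taylor polynomial as $P$. The replacement costs at most $C|x'-x|^{\sigma-1}|w(x',u)|$, and $|w(x',u)|\le|w(x,u)|+C|x'-x|$.

Finally, differentiating $\tilde\phi_{T-t}(\phi_t(z),u)$ in $t$ gives Alekseev's formula
$$E(z)=\int_0^TD_x\tilde\phi_{T-t}(\phi_t(z),u)\,w(\phi_t(z),u)\,\mathrm dt.\tag{11}$$
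Its leading part at the origin is the operator
$$(\mathcal HW)(z)=\int_0^Te^{(T-t)A}W(e^{t\mathcal A}z)\,\mathrm dt.\tag{12}$$
This operator is invertible on polynomial maps $\mathbb R^{n+m}\to\mathbb R^n$ of degree at most $n+1$. Indeed, $\mathcal H=e^{TA}\int_0^Te^{t\mathcal L}\,\mathrm dt$ with $\mathcal LW=DW\,\mathcal Az-AW$. The eigenvalues of $\mathcal L$ are the numbers $\sum_i\alpha_i\lambda_i-\lambda_j$ in Assumption 2, and $\int_0^Te^{t\zeta}\,\mathrm dt$ vanishes only for $\zeta\in\frac{2\pi\mathrm i}T(\mathbb Z\setminus\{0\})$.

**Part II – Propagation.** For a state $x$ and a closed input ball $U$, consider the inequality
$$\max_{u\in U}|w(x,u)|\le\Lambda\Big(\max_{u\in U}|w(F(x,u),u)|+\varrho\Big).\tag{13}$$

**Lemma 7.** *Fix $\Lambda\ge1$. Let $v\in\mathcal V$, and let $w$ be any continuous map that is affine in $u$. The constants and thresholds below do not depend on $v$, $w$ or $\varrho$.*

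*(i) There are $c,c',\vartheta>0$ with the following property. Let $R\ge2$, and let $r$ and $\nu$ be sufficiently small, depending on $R$. If (13) holds for $|x|\le cRr$ and all balls $U\subset\{|u|\le cRr\}$ of radius $\vartheta r$, then*
$$N(Rr)\le c'R^{n+1}(N(r)+\varrho).$$

*(ii) For each $r>0$, there are $\eta,C>0$ and a compact set $\mathbb X'\subset\Omega$ with the following property for sufficiently small $\nu$. If (13) holds for $x\in\mathbb X'$ and all balls $U\subset\mathbb U$ of radius $\eta$, then $\max_{\mathbb X\times\mathbb U}|w|\le C(N(r)+\varrho)$.*

*Proof.* The maximal modulus of a scalar affine function $\ell$ on a ball with center $\bar u$ and radius $\eta$ is $|\ell(\bar u)|+\eta|\nabla\ell|$. Hence dilating a ball by $t\ge1$ increases the maximal norm of an affine map by at most the factor $t$.

(i) Choose $K$ such that $A_K=A_d+B_dK$ satisfies $A_K^n=0$. Set
$$c_1=\max_{0\le i\le n}\|A_K^i\|,\qquad\vartheta=\frac1{2nc_1(1+\|B_d\|)},\qquad c=2c_1(1+\|K\|).$$
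For small $r$ and $\nu$, we have $|F(x,u)-A_dx-B_du|\le r/(2nc_1)$ whenever $|x|,|u|\le cRr$.

Consider all trajectories $x_{i+1}=F(x_i,u_i)$ with $|x_0|\le Rr$ and $|u_i-Kx_i|\le\vartheta r$. Induction over $i<n$ gives
$$|x_i|\le c_1Rr+r\le2c_1Rr,\qquad|u_i|\le cRr,\qquad|x_{i+1}-A_Kx_i|\le r/(nc_1).$$
In particular, $|x_n|\le r$.

Put $\Gamma(x)=\max_{|u|\le cRr}|w(x,u)|$. Applying (13) on the ball around $Kx_i$ and dilating gives
$$\Gamma(x_i)\le(2cR\Lambda/\vartheta)\big(\max\Gamma(x_{i+1})+\varrho\big),$$
where the maximum is over the admissible successors. Also, $\Gamma(x_n)\le cR\,N(r)$. Combining these $n+1$ inequalities proves (i).

(ii) By Assumption 2, each point of $\mathbb X$ has an input sequence that steers it into $\{|x|<r\}$ under $v^*$. By continuity, the inputs may be taken in $\operatorname{int}\mathbb U$. After small changes of the initial state, the inputs and the plant, the sampled trajectory still ends in $\{|x|<r\}$ and stays in a compact subset of $\Omega$.

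Compactness of $\mathbb X$ leaves finitely many sequences, a common input tolerance $\eta$, and a common set $\mathbb X'$. Now repeat the recursion from (i) with $\Gamma(x)=\max_{u\in\mathbb U}|w(x,u)|$, using the balls of radius $\eta$ around the nominal inputs. ∎

**Part III – Rigidity at the origin.** Fix a smooth radial probability density $\chi$ with compact support in the open unit ball of $\mathbb R^m$. The kernel
$$\Pi(u',u)=\chi(u)\Big(1+\frac{u'\cdot u}{\int\chi(t)\,t_1^2\,\mathrm dt}\Big)$$
reproduces affine functions: $\int\Pi(u',u)\ell(u)\,\mathrm du=\ell(u')$ for all $u'\in\mathbb R^m$.

**Lemma 8.** *Let $v_k,\tilde v_k\in\mathcal M$, with $(f_k,G_k)\to(f^*,G^*)$ uniformly and $\|E_k\|_{C^1(\mathcal O)}\to0$. Let $r_k\to0$ and $N_k$ be positive numbers such that the maps $W_k(z)=w_k(r_kz)/N_k$ are uniformly bounded on bounded sets. Suppose that, for every $a\in C_c^\infty(\mathbb R^m)$,*
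$$\frac1{N_k}\int a(u)\,(\mathcal R_kw_k)(r_kx,r_ku)\,\mathrm du\to0,\qquad\frac1{N_k}\int a(u)\,E_k(r_kx,r_ku)\,\mathrm du\to0\tag{14}$$
*locally uniformly in $x$. Then $W_k\to0$ locally uniformly.*

*Proof.* All $o(1)$ terms below are locally uniform.

*a) Compactness.* Let $F_k$ be the sampled map of $v_k$. The maps $\bar F_k(z)=F_k(r_kz)/r_k$ converge to $A_dx+B_du$ in $C^1_{\rm loc}$. The first limit in (14) therefore gives
$$\int a(u)\big[W_k(\bar F_k(x,u),u)-A_dW_k(x,u)\big]\mathrm du=o(1).\tag{15}$$
Taking $a=\chi$ and $a=\chi u_i$, we obtain
$$W_k(x,u')=A_d^{-1}\int\Pi(u',u)\,W_k(\bar F_k(x,u),u)\,\mathrm du+o(1).$$
Write $W_k(x,u)=\hat W_k(x)\binom1u$ and iterate this identity $n$ times. The result is
$$W_k(x,u')=A_d^{-n}\int_{\mathbb R^{nm}}\hat W_k(X_k(x,\mathbf u))\,\Xi(u',\mathbf u)\,\mathrm d\mathbf u+o(1).$$
Here, $X_k$ is the state after $n$ steps of $\bar F_k$ with the input sequence $\mathbf u$. The weight $\Xi$ is smooth, independent of $k$, and compactly supported in $\mathbf u$.

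We have $X_k\to A_d^nx+\mathcal C\mathbf u$ in $C^1_{\rm loc}$, where the controllability matrix $\mathcal C$ has a right inverse $S$. The substitution
$$\mathbf u\mapsto\mathbf u+S\big(X_k(x,\mathbf u)-A_d^nx-\mathcal C\mathbf u\big)$$
tends to the identity in $C^1_{\rm loc}$. It turns the argument of $\hat W_k$ into $A_d^nx+\mathcal C\mathbf u$ and changes the weight by $o(1)$. A translation of $\mathbf u$ then gives
$$W_k(x,u')=A_d^{-n}\int\hat W_k(\mathcal C\mathbf u)\,\Xi(u',\mathbf u-SA_d^nx)\,\mathrm d\mathbf u+o(1).$$
These integrals are uniformly Lipschitz in $(x,u')$ on bounded sets. By the Arzelà–Ascoli theorem, every subsequence of $W_k$ has a further subsequence that converges locally uniformly. Let $W$ be such a limit. It is continuous and affine in $u$.

*b) The limit is a polynomial.* By (15), $W(e^{T\mathcal A}z)=A_dW(z)$. Hence $W$ is affine along each of the subspaces $V_i=e^{iT\mathcal A}(\{0\}\times\mathbb R^m)$, $i=0,\dots,n$. Their sum contains $(0,u)$ and $(A_d^iB_du,0)$ for all $u$ and $i<n$, so it equals $\mathbb R^{n+m}$. The map $(z_0,\dots,z_n)\mapsto W(z_0+\dots+z_n)$ on $V_0\times\dots\times V_n$ is affine in each argument. Thus $W$ is a polynomial of degree at most $n+1$.

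*c) The limit vanishes.* Let $\tilde A_k=D\tilde f_k(0)$. Since $D_xE_k(0)\to0$, we have $e^{T\tilde A_k}\to e^{TA}$. The Nyquist condition and the continuity of the principal logarithm give $\tilde A_k\to A$. By (11), $E_k(r_kz)/N_k\to(\mathcal HW)(z)$ locally uniformly. The second limit in (14) yields $\mathcal HW=0$, and hence $W=0$. ∎

**Part IV – Proof of (8).** Both $E$ and $\tilde v$ vanish at the origin. Thus (9) gives
$$|E(z)|+|\mathcal Rw(z)|\le C\|E\|_{C^1}|z|\qquad\text{on }\overline{\mathcal O}.\tag{16}$$
By (4), inequality (13) holds with $\Lambda=\Lambda_0$ and $\varrho=\max_{u\in U}|\mathcal Rw(x,u)|$.

We claim that there are $\bar r,\nu,C>0$ such that $N(r)\le Cr\|E\|_{C^1}$ for all $r\le\bar r$. Otherwise, there are $r_k\to0$, $v_k\to v^*$ and $\tilde v_k$ for which the value $N_k$ of $N(r_k)$ exceeds $kr_k\|E_k\|_{C^1}$. Since $N_k\le Cr_k$, we get $\|E_k\|_{C^1}\to0$.

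By (16) and Lemma 7(i), the maps $W_k$ are uniformly bounded on bounded sets. Moreover, (16) implies (14). Lemma 8 now contradicts $\max_{|x|,|u|\le1}|W_k|=1$.

The claim proves (8) for $|x|,|u|\le\bar r$. Lemma 7(ii) with $r=\bar r$ proves it on the rest of $\mathbb X\times\mathbb U$.

**Part V – Proof of (7).** Put $\rho=b^\sigma+b^{-1}[E]_b$. Let $x$ lie in a compact subset of $\Omega$, and let $b$ be small. For every scalar or matrix weight $a\in C^{\sigma-1}$ with compact support in $\operatorname{int}\mathbb U$, we show that
$$\Big|\int a(u)E(x,u)\,\mathrm du\Big|\le C\|a\|_{C^{\sigma-1}}\,\rho,\tag{17}$$
$$\Big|\int a(u)\,\mathcal Rw(x,u)\,\mathrm du\Big|\le C\|a\|_{C^{\sigma-1}}\Big(\rho+b\max_{u\in\operatorname{supp}a}|w(x,u)|\Big).\tag{18}$$

Choose $\varphi\in C_c^\infty((-1,1)^n)$ with $\int\varphi P=P(0)$ for all polynomials of degree less than $\sigma$. Replace evaluation at $x$ by integration against $\varphi_b(x')=b^{-n}\varphi((x'-x)/b)$. By Taylor's formula and (10), the resulting errors are bounded by the right-hand sides of (17) and (18). By (9) and integration by parts,
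$$\iint a\,\varphi_b\,\mathcal Rw=-\iint a\,\big(\operatorname{div}_x(\varphi_b\tilde v)\,I+\varphi_b\bar D\big)E.$$
Substitute $x'=y+b\zeta$, where $y\in b\mathbb Z^n$ is nearest to $x$. The factor multiplying $E$ is then compactly supported in $Q\times\operatorname{int}\mathbb U$. Since $p\le\sigma-1$, its $H^p$ norm is at most $Cb^{-1}\|a\|_{C^{\sigma-1}}$. Definition (5) gives (18). The same argument without integration by parts gives (17).

Now let $U\subset\mathbb U$ be a ball with center $\bar u$ and radius $\eta\le1$, and let $u'\in U$. For
$$a(u)=\eta^{-m}\,\Pi\Big(\frac{u'-\bar u}\eta,\frac{u-\bar u}\eta\Big)D_xF(x,u)^{-1},$$
we have
$$w(x,u')=\int a(u)\big[w(F(x,u),u)-\mathcal Rw(x,u)\big]\mathrm du.$$
Here, $\|a\|_{L^1}\le C$ and $\|a\|_{C^{\sigma-1}}\le C\eta^{-m-\sigma}$. We apply (18), maximize over $u'$, and absorb the last term into the left-hand side. With $\Lambda$ independent of $\eta$, this shows that
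$$\text{(13) holds with }\varrho=C\eta^{-m-\sigma}\rho\quad\text{whenever }b\le c\,\eta^{m+\sigma}.\tag{19}$$

We claim that $N(r)\le C\rho$ for some fixed $r,\nu,b_0,C>0$ and all $b\le b_0$. Otherwise, for $r_k=1/k$, there are counterexamples with $\nu\le e^{-k}$, $b_k\le e^{-k}$ and $\rho_k<e^{-k}N_k$, where $N_k$ is the value of $N(r_k)$.

Then $\rho_k\to0$. By (17) and the $C^\sigma$ bound on $E_k$, we get $\|E_k\|_{C^1}\to0$. The factor $\eta^{-m-\sigma}$ in (19) with $\eta=\vartheta r_k$ grows only polynomially in $k$, so Lemma 7(i) bounds $W_k$ on bounded sets. The norms of the rescaled weights $r_k^{-m}a(\cdot/r_k)$ also grow polynomially, so (17) and (18) imply (14). Lemma 8 again gives a contradiction.

Finally, apply Lemma 7(ii) with this $r$, using (19) and decreasing $\nu$ and $b_0$ if necessary. This proves (7). ∎

## APPENDIX B: PROOF OF THEOREM 4

Throughout, $w=\hat v-v$ and $E=\hat F-F$.

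**Part I – Bounded errors.** We have $|E(z_j)|\le2\delta$. With $\bar\delta=h^\sigma+\delta$, inequalities (2) and (3) give $\|E\|_\infty\le C\bar\delta$ and $\|E\|_{C^1}\le C\bar\delta^{1-1/\sigma}$. Apply (7) with $b=\bar\delta^{1/(\sigma+1)}$, and apply (8) with $u=0$.

**Part II – Random noise.** By convexity of $\mathcal O$, each ball in the construction has probability at least $ch^{n+m}$. Since $\sigma>(n+m)/2$, the number $dh^{n+m}$ is a positive power of $d$. By Chernoff's inequality, $L\ge c\,dh^{n+m}$ with probability at least $1-1/(2d)$ for large $d$. We condition on points $z_j$ for which this holds.

By (2), $\check F-F$ is the sum of $L^{-1}\sum_j\ell_j\xi_j$ and a term bounded by $Ch^\sigma=Cd^{-1/2}\le Cb^{\sigma+1}$.

Fix a center $y$ in (5) and put $g_j(\zeta,u)=L^{-1}\ell_j(y+b\zeta,u)$. The properties of the weights give
$$\|g_j\|_{L^1}\le CL^{-1}b^{-n}h^{n+m},\qquad\sum\nolimits_j\|g_j\|_{L^1}\le C.$$
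Since $p>(n+m)/2$, the space $L^1$ embeds into $H^{-p}$. Consequently,
$$\Sigma:=\varsigma^2\sum\nolimits_j\|g_j\|^2_{H^{-p}}\le\frac C{db^n}.$$

Let $Y=\sum_j\xi_{ji}g_j$ for one component $i$. Its coordinates $Y_k$ in an orthonormal basis of $H^{-p}$ are sub-Gaussian, with variance parameters $s_k^2$ that sum to $\Sigma$. Jensen's inequality gives
$$\mathbb E\exp\frac{\|Y\|^2}{4\Sigma}\le\sum_{k:\,s_k>0}\frac{s_k^2}\Sigma\,\mathbb E\exp\frac{Y_k^2}{4s_k^2}\le\sqrt2.$$
Thus $\|Y\|^2\le12\Sigma\log d$, except with probability at most $\sqrt2\,d^{-3}$. There are at most $Cd$ centers and components. Altogether, with probability at least $1-1/d$,
$$[\check F-F]_b\le Cb^{\sigma+1}+C\sqrt{\frac{\log d}{db^n}}\le C'b^{\sigma+1}.$$

Since $v\in\mathcal M$, the choice of $\hat v$ implies $[E]_b\le2[\check F-F]_b+b^{\sigma+1}$. Now (7) gives $e_\infty\le Cb^\sigma$. The bound on $e_x$ follows from (3) and $\hat f(0)=f(0)=0$.

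**Part III – Exact data.**

*a) Size of the design.* We have $r_l/h_l=\varepsilon^{-1/\sigma}r_l^{1/(4\sigma)}$. Since $r_l\ge\varepsilon^2/2$, this ratio tends to infinity as $\varepsilon\to0$, uniformly in $l$. For fixed $\kappa$, the sets $\mathcal U_l$ have bounded cardinality. Hence $d\le C\sum_l(r_l/h_l)^n\le C\varepsilon^{-n/\sigma}$.

*b) Formal logarithm and feasibility.* Let $F_{[i]}$ and $v_{[i]}$ be the homogeneous Taylor terms of degree $i$ at $z=0$. The principal logarithm of the linear map $z\mapsto(F_{[1]}(z),u)$ determines $v_{[1]}$. For $2\le i\le n+1$, apply (11) near the origin to $v$ and its truncation below degree $i$. This gives
$$F_{[i]}=\mathcal H_v\,v_{[i]}+Q_i(v_{[1]},\dots,v_{[i-1]}).$$
Here, $\mathcal H_v$ is (12) formed with $v_{[1]}$, and $Q_i$ is the term of degree $i$ in the sampled map of the truncation.

For small $\nu$, the operator $\mathcal H_v$ is invertible. Solving recursively defines the formal logarithm $j^{n+1}F\mapsto j^{n+1}v$. It is smooth, with uniformly bounded derivatives near the Taylor coefficients arising from $\mathcal V$.

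Since $\sigma\ge n+2$, the coefficients of the interpolating polynomial differ from $j^{n+1}F$ by $O(\mu)$. Thus $\hat P-j^{n+1}v=O(\mu)$. Also, $\hat D-D_xF=O(\mu)$. As $\mu=\varepsilon\tau$, the true plant satisfies (6) for small $\varepsilon$. For every admissible $\hat v$, it follows that
$$|\mathcal Rw|\le C\tau\ \text{ on }\mathcal X_l\times\mathcal U_l,\qquad N(r)\le C(\tau r+r^{n+2})\ \text{ for }r\le1.\tag{20}$$

*c) Verification of (13).* Let $u\in\mathcal U_l$. Let $x$ lie in a fixed compact subset of $\Omega$, with $|x|\le r_l(1/\kappa-1)$. For small $\varepsilon$, the set $\mathcal X_l$ contains a block of $\lceil\sigma\rceil^n$ grid points within distance $Ch_l$ of $x$. Tensor interpolation on this block reproduces the polynomial in (10) with bounded weights. Therefore,
$$|\mathcal Rw(x,u)|\le C\big(\tau+h_l^\sigma+h_l^{\sigma-1}|w(x,u)|\big).$$
Using (4) and absorbing the last term yields
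$$|w(x,u)|\le2\Lambda_0\big(|w(F(x,u),u)|+C(\tau+h_l^\sigma)\big).$$

Let $U\subset\mathbb U\cap\{|u|\le r_l/\kappa\}$ be a ball of radius $\eta\ge4\kappa r_l$. Every point of $U$ is within $\eta/2$ of $\mathcal U_l\cap U$. Hence the maximal norm of an affine map on $U$ is at most twice that on $\mathcal U_l\cap U$. We conclude that (13) holds with $\Lambda=4\Lambda_0$ and $\varrho=C(\tau+h_l^\sigma)$.

*d) Iteration over scales.* Put $\gamma=n+3/2$. In Lemma 7(i), fix $R$ such that $c'R^{n+1}\le R^\gamma$, and then fix small $\bar r$ and $\nu$. Take $\kappa\le\min\{\vartheta/4,1/(2cR+1)\}$.

For $\varepsilon^2\le r\le\bar r$, use the level with $r_l\le r<2r_l$. Both $\tau$ and $h_l^\sigma$ are at most $\varepsilon r^{\gamma+1/4}$. Thus
$$\frac{N(Rr)}{(Rr)^\gamma}\le\frac{N(r)}{r^\gamma}+C\varepsilon r^{1/4}.$$
For $\varepsilon^2\le r<R\varepsilon^2$, inequality (20) gives $N(r)/r^\gamma\le C\varepsilon$. Summing the geometric series yields $N(r)\le C\varepsilon r^\gamma$ on $[\varepsilon^2,\bar r]$. Together with (20) for smaller $r$, this proves $N(r)\le C\varepsilon r$ for all $r\le\bar r$.

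Finally, apply Lemma 7(ii) with $r=\bar r$. If $\kappa$ is small enough, level $l=0$ supplies (13) with $\varrho=C\varepsilon$. Hence $|w|\le C\varepsilon$ on $\mathbb X\times\mathbb U$. The local and global bounds together give $e_x+e_u\le C\varepsilon$. ∎

## APPENDIX C: PROOF OF THEOREM 5

**Part I – A family of plants.** We use small changes of coordinates. They alter the vector field by one derivative more than they alter its trajectories.

Since $B\ne0$, there is a closed ball in $\mathbb X\setminus\{0\}$ on which $\|G^*\|\ge c$. For small $\lambda>0$, it contains $J\ge c\lambda^{-n}$ disjoint balls $B_i$ with radius $\lambda$ and centers $y_i$. Fix a smooth function $\psi$ with compact support in the open unit ball and $\psi(0)=1$. For $\omega\in\{0,1\}^J$, define
$$\Theta_\omega(x)=x+\alpha\lambda^\sigma\sum\nolimits_i\omega_i\,\psi\Big(\frac{x-y_i}\lambda\Big)(x-y_i),\qquad v_\omega(x,u)=D\Theta_\omega(x)^{-1}v^*(\Theta_\omega(x),u).$$
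The map $\Theta_\omega-\mathrm{id}$ is $O(\alpha)$ in $C^{\sigma+1}$, $O(\lambda^\sigma)$ in $C^1$, and $O(\lambda^{\sigma+1})$ uniformly. Thus $\Theta_\omega$ is a diffeomorphism that preserves each $B_i$, and $\|v_\omega\|_\sigma\le\|v^*\|_\sigma+C\alpha$.

The plant $v_\omega$ is control-affine and equals $v^*$ near the origin. So $v_\omega\in\mathcal V$ for a small fixed $\alpha$ and all small $\lambda$. Since
$$G_\omega(y_i)=\frac{G^*(y_i)}{1+\alpha\lambda^\sigma\omega_i},$$
the input matrices of distinct members of the family are at least $c\lambda^\sigma$ apart on $\mathbb X$.

Consider an experiment with initial state $x$, and let $S$ be the transition map of $v^*$ for its input signal and measurement time. The Lipschitz constant of $S$ is bounded in terms of $\bar T$. The exact outcome for $v_\omega$ is $\Theta_\omega^{-1}(S(\Theta_\omega(x)))$.

Let $\omega^i$ denote $\omega$ with its $i$-th bit flipped. The outcomes for $\omega$ and $\omega^i$ differ by at most $C\lambda^{\sigma+1}$. They coincide unless $B_i$ contains $x$ or $S(\Theta_\omega(x))$. Hence, for a given $\omega$, each experiment is affected by at most two flips.

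**Part II – Bounded errors.** Run the scheme on $v^*$ with exact outcomes. If $J>2d$, some flip affects none of the experiments. The scheme then returns the same estimate for two plants at distance $c\lambda^\sigma$. Taking $\lambda$ to be a small multiple of $d^{-1/n}$ gives the first term.

If $C\lambda^{\sigma+1}\le\delta$, measurement errors can hide a flip in every experiment. This gives the second term.

For $e_x$, compare $f^*$ with $f^*(x)+\alpha\lambda^{\sigma-1}\psi(x/\lambda)x$, keeping $G^*$. The new plant belongs to $\mathcal V$ for small $\alpha$ and $\lambda$. By Gronwall's inequality, all outcomes change by at most $C\lambda^\sigma$. The two drifts are at least $\alpha\lambda^{\sigma-1}$ apart in the norm defining $e_x$. Take $\lambda$ to be a small multiple of $\delta^{1/\sigma}$.

**Part III – Gaussian noise.** Let $\mathbb P_\omega$ be the law of the outcomes under $v_\omega$. The chain rule for relative entropy, which also applies to adaptive schemes, and Part I give
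$$\sum\nolimits_i\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^i})\le Cd\lambda^{2\sigma+2}/\varsigma^2.\tag{21}$$

Suppose that, for every $\omega$, the error $e_u$ is below half the separation with probability at least $1/2$. The nearest member $\hat\omega$ of the family then satisfies $\mathbb P_\omega(\hat\omega=\omega)\ge1/2$. The average of $\mathbb P_{\omega^i}(\hat\omega=\omega)$ over $\omega$ and $i$ equals that of $\mathbb P_\omega(\hat\omega=\omega^i)$, and is thus at most $1/J$.

By data processing and the joint convexity of relative entropy, the average of $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})$ is at least $\frac12\log J-\log2$. With (21), we obtain
$$\tfrac12\log J-\log2\le Cd\lambda^{2\sigma+2+n}/\varsigma^2.$$
For $\lambda=c_0(\log d/d)^{1/(2\sigma+2+n)}$ with small $c_0$, this fails for all large $d$. The claim follows. ∎
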